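\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Av}{\mathsf{S}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dm}{d_{\max}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}

\title{Training Finds the Homomorphism --- Learning Representations of Arbitrary Compact Groups by Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should an agent that is trained to predict its next latent state end up with a group representation? Existing guarantees for the Homomorphism Autoencoder describe the zeros of a non-convex loss, and do not say whether training approaches them. We analyze training itself, for every compact group. We consider the latent prediction loss, a whitened encoder drawn from an $N$-dimensional invariant feature space, and uniformly random actions. The local minima are precisely the exact group representations accompanied by at most one unfinished irreducible block. Gradient flow converges to such a point from almost every initialization, although the loss has saddles that only descend at fourth order. Perturbed gradient descent finds one in a number of steps polynomial in $N$, with no other dependence on the group. It also does so from polynomially many samples, and from sequences of small actions. For simple groups such as $SO(3)$, a sufficiently wide code almost surely embeds the group. Finally, some condition on exploration is necessary: every non-commutative compact group has action densities, arbitrarily close to uniform, with strict local minima that contain no representation at all.
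\end{abstract}

\section{Introduction}

An agent that turns an object in its hands is never told that rotations form a group. If its internal model comes to respect this structure, the structure must result from many small corrections of prediction errors. We ask whether such corrections are enough.

The Homomorphism Autoencoder (HAE) of \citet{keurti} makes this question precise. It learns an encoder $h$ together with a map $\rho$ from actions to matrices, and no composition rule is built into $\rho$. Its authors prove that $\rho$ yields a group representation when the loss vanishes, and they observe that training produces one, even for $SO(3)$. The theorem does not explain the observation, because the loss is not convex. The claim that a group can be learned without prior knowledge therefore depends on an optimization problem that has remained open.

We solve this problem for the latent prediction loss of the HAE, with whitening used to prevent collapse. Our contributions are the following.
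\begin{itemize}
\itemsep0em
\item For every compact group and uniform actions, we classify the local minima. Each is an exact group-structured representation, except on part of one irreducible block (Theorem~\ref{thm:min}).
\item We prove that gradient flow reaches such a point almost surely (Theorem~\ref{thm:flow}), and that perturbed gradient descent approximates one in polynomial time (Theorem~\ref{thm:poly}).
\item We extend the guarantee to finite data and sequences of small actions (Proposition~\ref{prop:small}). Single small actions can create traps, and so can a positive but non-uniform density (Proposition~\ref{prop:trap}).
\item For simple groups, we show that the learned code almost surely embeds the group and gives a zero of the full HAE objective (Proposition~\ref{prop:embed}).
\end{itemize}

\paragraph{Related Work.}
Group-structured representations were formalized by \citet{higgins} and learned from interaction by \citet{caselles} and \citet{quessard}. The guarantees of \citet{keurti} and \citet{koyama} concern exact or globally optimal solutions. The latter note that exact one-step prediction already forces the homomorphism property.

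Training dynamics of latent prediction have been studied in reinforcement learning. \citet{tang} treat one symmetric transition matrix, for which \citet[Section 10.37.5]{senge} reports the limit of the dynamics. \citet{khetarpal} introduce the action-conditioned trace objective that we use, and identify its global optimum for symmetric transitions with a common eigenbasis. \citet[Proposition 2.2]{li} classify the local minima of a related loss for one vector and two commuting matrices. All these assumptions exclude non-commutative groups. \citet{he} and \citet{marchetti} do treat non-commutative finite groups, for networks that are supervised with the product of group elements. In particular, \citet{he} prove that, at small output scale, each neuron almost surely selects one irreducible representation. In our setting products are never observed, and the latent coordinates must jointly assemble complete representations.

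Several of our tools are classical. Averaging a matrix over the group to find invariant subspaces goes back at least to \citet{dixon}. Over $\mathbb C$, our loss is a constant minus the squared norm of a moment map, and the splitting of its critical points is an instance of the theory of \citet{kirwan} and \citet{ness}. That theory follows the flow that decreases the norm, whereas training increases it. Strict saddles are avoided almost surely \citep{lee} and can be escaped by perturbations \citep{jin}, whose scheme we adapt. These results do not cover our saddles, and fourth-order local optimization is NP-hard in general \citep{anandkumar}.

\section{Background}

\subsection{Group-Structured Representations}
A compact group $G$ acts continuously on a compact metric space $W$ of world states, and preserves a probability measure $\nu$ of full support. The agent sees $o=b(w)$, where $b$ is continuous and injective. A function of the observation is thus the same as a function of the state, and we write $h(w)$ for $h(b(w))$. Latent vectors lie in $\FF^D$, with $\FF=\mathbb R$ or $\mathbb C$. The pair $(\rho,h)$ is \emph{group-structured} if $\rho$ is a group representation and $h(gw)=\rho(g)h(w)$ for all $g$ and $w$.

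\subsection{Invariant Subspaces and Averaging}\label{sec:avg}
The operators $(T_gf)(w)=f(gw)$ are unitary on $L^2(W,\nu;\FF)$. A subspace is \emph{invariant} if every $T_g$ preserves it. A nonzero invariant subspace is \emph{irreducible} if it contains no smaller one. An \emph{isotypic component} is the sum of all irreducible subspaces of one isomorphism type.

Fix a finite-dimensional invariant space $\cH$. Let $\cA$ be the algebra of operators on $\cH$ that commute with every $T_g$, and let $K$ be its unitary group. Operators on $\cH$ carry the Frobenius norm, and linear maps between operators carry the induced operator norm. The average over Haar measure
\[
\Av Y=\int_G T_gYT_g^*\,dg
\]
is the orthogonal projection onto $\cA$. It preserves order and trace.

Eigenspaces of a self-adjoint element of $\cA$ are invariant, so such an element is scalar on any irreducible subspace that it preserves. Isomorphic invariant subspaces are related by an element of $K$. The same holds for two sufficiently close orthogonal decompositions of $\cH$ into invariant subspaces: if their projections are $E_i$ and $E_i'$, take the unitary polar factor of $\sum_iE_i'E_i$.

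\section{Approach and Setup}

\subsection{The Agent Predicts a Whitened Code}
\begin{assum}[Invariant features]
The coordinates of the encoder range over an invariant space $\cH$ of continuous functions, of finite dimension $N>D\geq1$. We write $\dm$ for the largest dimension of an irreducible subspace of $\cH$.
\end{assum}

This assumption is in force throughout. For a finite world, $\cH$ can be the space of all functions, which leaves the encoder unrestricted. For $W=G=SO(3)$, polynomials of degree at most $r$ in the rotation matrix give $\dm=2r+1$, while $N$ grows like $r^3$. The agent is told neither $G$ nor how it acts on $\cH$.

States $w\sim\nu$ and actions $g\sim\mu$ are drawn independently. We call the actions \emph{uniform} if $\mu$ is Haar measure. The agent minimizes
\begin{equation}\label{eq:loss}
\mathcal L(\rho,h)=\EE\,\|h(gw)-\rho(g)h(w)\|^2
\qquad\text{subject to}\qquad \EE\,h(w)h(w)^*=I_D ,
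\end{equation}
where $\rho$ is an arbitrary matrix-valued function of the action. This is the one-step latent prediction loss of \citet{keurti}. They exclude collapse with a reconstruction term, and we exclude it by whitening. Some normalization is needed, since shrinking $h$ lowers the loss without changing what the code represents.

\subsection{Reduction to Subspaces}
Let $V\subset\cH$ be the span of the coordinates of $h$. We identify $V$ with its orthogonal projection $P$, a point of the Grassmannian $\Gr$, which carries the Frobenius metric. The least-squares predictor is $\rho_h(g)=\EE_w[h(gw)h(w)^*]$, and Pythagoras' theorem gives
\begin{equation}\label{eq:split}
\mathcal L(\rho,h)=L_\mu(P)+\EE\|\rho(g)-\rho_h(g)\|^2,\qquad
L_\mu(P)=\EE\|(I-P)T_gP\|^2=D-\tr(P\,\Av_\mu P),
\end{equation}
where $\Av_\mu Y=\frac12\EE[T_gYT_g^*+T_g^*YT_g]$. With this predictor, gradient flow is
\begin{equation}\label{eq:flow}
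\dot P=X_\mu(P):=-\tfrac12\nabla L_\mu(P)=[P,[P,\Av_\mu P]].
\end{equation}
For uniform actions we drop the subscript $\mu$.

\begin{definition}[Saturated subspace]
$V$ is \emph{saturated} if $V=U\oplus V'$, where $U$ is invariant and $V'$ is a proper, possibly zero, subspace of an irreducible subspace orthogonal to $U$.
\end{definition}

Suppose $V$ is saturated. After a unitary change of latent basis, $h=(h',h'')$ with $h'$ spanning $U$, and $\rho_h=\rho'\oplus\rho''$. Then $h'(gw)=\rho'(g)h'(w)$ for all $g$ and $w$. Since the coordinates of $h'$ are linearly independent, $\rho'(g_2g_1)=\rho'(g_2)\rho'(g_1)$. Thus the \emph{exact block} $(\rho',h')$ is group-structured, and it predicts rollouts of any length without error.

The exact block has more than $D-\dm$ dimensions. The agent can identify it as the kernel of the covariance of the prediction residual. A remainder $h''$ cannot be excluded in general, because $\cH$ may have no invariant subspace of dimension $D$.

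\section{Training Learns Symmetry-Based Representations}

In this section the actions are uniform. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Local minima]\label{thm:min}
A subspace is a local minimum of $L$ if and only if it is saturated.
\end{theorem}

The other critical points need not be strict saddles. Let $SO(2)$ act on real trigonometric polynomials, and take
\[
V_\alpha=\operatorname{span}\{\cos w,\ \cos\alpha\cos2w+\sin\alpha\sin w\},
\qquad L(V_\alpha)=1-\sin^4\alpha .
\]
The code $V_0$ holds one half of each of two representations. Its Hessian is positive semidefinite, and the way down appears only at fourth order. Our main results show that such points do not stop training.

To cover other parametrizations, consider a smooth family $(\rho_\theta,h_\theta)$ with $h_\theta$ whitened and $\theta$ in a finite-dimensional Riemannian manifold. Suppose that $u_\theta=\rho_\theta-\rho_{h_\theta}$ lies in a finite-dimensional space $\mathcal R$. Call $\theta$ \emph{regular} if the map $\theta\mapsto(P_\theta,u_\theta)\in\Gr\times\mathcal R$ has a surjective differential there.

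\begin{theorem}[Almost sure convergence]\label{thm:flow}
\textup{(a)} From almost every initial subspace, the flow \eqref{eq:flow} converges to a saturated subspace.

\textup{(b)} For almost every initial $\theta$, if the gradient flow of $\mathcal L(\rho_\theta,h_\theta)$ converges to a regular parameter, then the limit is saturated and has $\rho=\rho_h$.
\end{theorem}

Part (b) needs no separation of time scales. For example, train a whitened $h$ jointly with $\rho\in\mathcal R$, where $\mathcal R$ contains every $\rho_h$. All parameters are then regular, and the flow converges because the loss is analytic and proper. For finite $G$ and $W$, part (b) also applies to smooth neural networks with a whitened output. These are regular wherever the unwhitened code has full rank and the last hidden layers span all functions of the state and of the action, respectively. For networks, convergence to such a point remains a hypothesis.

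\paragraph{Perturbed gradient descent.}
Fix a scale $\sigma>0$ and a failure probability $\beta\in(0,\frac12)$. Put $\eta=\sigma^{12}$, $\delta=\sigma^{13}$ and $m=\lceil200\log(\sigma^{-6}/\beta)\rceil$. The algorithm has access to an estimate $\hat L$ of $L(P)$ and a tangent estimate $\hat X$ of $X(P)$, each with an arbitrary error of size at most $\delta$. A \emph{step} is $P\leftarrow\exp_P(\delta\hat X)$, where $\exp_P(x)=e^{[x,P]}Pe^{-[x,P]}$.
\begin{enumerate}
\itemsep0em
\item Take steps until $\|\hat X\|\le\eta/2$. Call the result the \emph{checkpoint} $P$.
\item Move to $\exp_P(\sigma\xi)$, with $\xi$ a standard Gaussian tangent vector, and take $\lceil1/(\sigma\delta)\rceil$ steps.
\item If $\hat L$ is at least $\sigma^5$ below its value at the checkpoint, accept the new point and go to 1. Otherwise repeat 2 from the checkpoint. After $m$ consecutive rejections, output the checkpoint.
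\end{enumerate}

\begin{theorem}[Polynomial time]\label{thm:poly}
There is an absolute constant $C_0$ such that the following holds for every compact group, every initial subspace and every $\sigma\le N^{-C_0}$. The algorithm stops within $\sigma^{-40}\log(1/\beta)$ steps. With probability at least $1-\beta$, its output is within distance $\sigma$ of a saturated projection.
\end{theorem}

Accuracy $\varepsilon$ thus costs $\mathrm{poly}(N/\varepsilon)\log(1/\beta)$ steps. There is no genericity or eigenvalue gap assumption.

\section{Learning from Small Actions}

\subsection{Sequences of Small Actions Suffice}
Suppose that the support of $\mu$ contains the identity and generates a dense subgroup. For connected $G$, any neighbourhood of the identity will do. Let $\Phi Y=\EE[T_gYT_g^*]$, and let $\gamma=1-\|\Phi-\Av\|$ be the spectral gap.

The agent treats a sequence of $k$ independent actions as one action, with its own least-squares predictor. It draws $n$ sequences $g_1,\dots,g_n$ and executes each from $n$ independent states. Given an orthonormal basis $\psi$ of $\cH$, this provides empirical versions $\hat T_i$ of the matrices $T_{g_i}=\EE_w[\overline{\psi(w)}\,\psi(g_iw)^\top]$. The agent trains on
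\[
\hat L(P)=D-\frac1n\sum_i\|P\hat T_iP\|^2,\qquad \hat X=-\tfrac12\nabla\hat L .
\]
Put $\kappa=\sup_w\|\psi(w)\|^2$, which equals $N$ for a transitive action.

\begin{prop}\label{prop:small}
The gap $\gamma$ is positive, and the following hold.

\textup{(a)} If $k\ge\gamma^{-1}\log(2N/\delta)$ and $n\ge(8\kappa N/(\beta\delta))^2$, then both conclusions of Theorem~\ref{thm:poly} hold for these estimates with probability at least $1-2\beta$.

\textup{(b)} From a uniformly random subspace, the flow \eqref{eq:flow} for sequences of length $k$ converges to an exactly saturated subspace with probability tending to one as $k\to\infty$.
\end{prop}

\subsection{Biased Exploration Creates Traps}
The guarantee of \citet{keurti} allows any positive action density. Theorem~\ref{thm:min} fails at that level of generality.

\begin{prop}\label{prop:trap}
Let $U$ be an isotypic component of $\cH$. Suppose that $T_{g_0}|_U$ has an eigenspace $V_0$ with $0<D=\dim V_0<\dim U$. Let $\mu_0$ be any distribution supported sufficiently near $g_0$, and put $\mu=(1-\varepsilon)\,\mathrm{Haar}+\varepsilon\mu_0$. Then some subspace that contains no nonzero invariant subspace is a nondegenerate local minimum of $L_\mu$ for all small $\varepsilon>0$. If $\cH=U$, this holds for all $\varepsilon\in(0,1]$.
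\end{prop}

Every non-commutative compact group provides an example over $\mathbb C$. Take $W=G$, let $U$ be spanned by the matrix coefficients of an irreducible representation of dimension $d\geq2$, and let $g_0$ act non-scalarly. Then $D$ is a multiple of $d$, so zero loss is attainable. If $\mu_0$ has a continuous density, then the density of $\mu$ tends uniformly to $1$ as $\varepsilon\to0$.

For $SO(3)$ the construction also works over $\mathbb R$, with $U$ spanned by the nine matrix entries, $g_0$ any small rotation, and $D=3$. Taking $\cH=U$ and $\varepsilon=1$ gives a trap for training on single small rotations.

\section{Learning the Whole State}

An exact block could still ignore part of the state. For simple groups, random initialization rules this out.

\begin{prop}\label{prop:embed}
Let $G$ be a compact Lie group, possibly finite, with no nontrivial proper closed normal subgroup, and let it act on $W=G$ by left multiplication. Let $\cH$ be a finite sum of nontrivial isotypic components of $L^2(G)$, and suppose that $D\ge(\dim G+1)\dm$. Run the flow \eqref{eq:flow} with uniform actions from a uniformly random subspace. Then, almost surely, the exact block of the limit consists of a faithful representation $\rho'$ and an embedding $h'$ of $W$.
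\end{prop}

With the decoder $b\circ(h')^{-1}$, all prediction and reconstruction losses of the HAE then vanish on the exact block, at every horizon. For $SO(3)$ with mean-zero features of degree at most $r$, the condition is $D\ge8r+4$.

For other groups one can train repeatedly. The elements of $\cH$ that are functions of the exact blocks found so far form an invariant subspace. Train on its orthogonal complement with $D=\dm$, or take the whole complement if its dimension is at most $\dm$. By Theorem~\ref{thm:flow}, each run almost surely adds an exact block. After finitely many runs, the code separates all states that $\cH$ separates.

\section{Discussion}

The proofs rest on one mechanism. Under uniform actions, a latent dimension lowers the loss more in an irreducible block that is already better filled. Unfinished blocks therefore compete for dimensions until at most one remains. Two blocks filled to the same fraction can be tied, which produces the flat saddles. A bias in exploration can make such a tie stable, which produces the traps.

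Our results have limits. They concern the whitened one-step loss on invariant features, and not joint training with the two-step loss and decoder of the original HAE. They do not address disentanglement. The exponents in Theorem~\ref{thm:poly} are large, and direct linear algebra would find invariant subspaces faster. The purpose of that theorem is to show that a generic training procedure is enough. Finally, the $SO(3)$ experiment of \citet{keurti} succeeds with short sequences of small rotations, a regime for which we give no guarantee.

In \textbf{conclusion}, when exploration mixes, descending the latent prediction error produces the homomorphism property, for every compact group and without knowledge of the group.

\appendix
\section{Theoretical Foundations of HAE Training}\label{app:proofs}

We prove the three theorems first, and the propositions afterwards. Throughout, $M=M(P)=\Av P$. Thus $0\le M\le I$, $\tr M=D$ and $L(P)=D-\|M\|^2$. Moreover $\|X(P)\|=\|[P,M]\|$, and $\tr(AM)=\tr(AP)$ for $A\in\cA$. For $P,P'\in\Gr$,
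\begin{equation}\label{eq:expand}
L(P)-L(P')=2\tr\big(M(P)(P'-P)\big)+\|\Av(P'-P)\|^2 .
\end{equation}
We write $\Pi_U$ for the orthogonal projection onto $U$.

\subsection{The Landscape}

\begin{lemma}[Nearly critical points split]\label{lem:split}
Let $\|X(P)\|\le\eta<1/4$. There are $P^\circ\in\Gr$ and an orthogonal decomposition $\cH=\bigoplus_pU_p$ into nonzero invariant subspaces, indexed by distinct fractions $p\in[0,1]$ of denominator at most $N$, with the following properties. The projection $P^\circ$ preserves $U_p$ and has rank $p\dim U_p$ there, and
\[
\|P-P^\circ\|\le2\sqrt\eta,\qquad \Big\|M-\sum_pp\,\Pi_{U_p}\Big\|\le3N^{3/2}\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Cut the spectrum of $M$ at every gap larger than $\sqrt\eta$. The resulting clusters have width at most $N\sqrt\eta$, and their spectral projections $E_j$ lie in $\cA$. In an eigenbasis of $M$ we have $\|[P,M]\|^2=\sum_{i,k}(m_i-m_k)^2|P_{ik}|^2$. Hence $\bar P=\sum_jE_jPE_j$ is within $\sqrt\eta$ of $P$.

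Let $P^\circ$ be the spectral projection of $\bar P$ for eigenvalues above $1/2$. It commutes with each $E_j$, and it is a nearest projection to $\bar P$. So $\|P-P^\circ\|\le2\sqrt\eta<1$, and $P^\circ$ has rank $D$. The mean of cluster $j$ is $\tr(E_jP)/\tr E_j$, which is within $2\sqrt\eta$ of the fraction $\tr(E_jP^\circ)/\tr E_j$. Merging clusters with the same fraction proves the claim.
\end{proof}

Call a level $p$ \emph{partial} if $0<p<1$. If $P^\circ$ is not saturated, then either there are at least two partial levels, or there is exactly one and its space $U_p$ is reducible. The next lemma gives a way down in each case. For unit vectors $x\in V$ and $y\perp V$, rotating $x$ towards $y$ gives a geodesic of speed $\sqrt2$,
\[
P_\alpha=P+\sin^2\!\alpha\,(yy^*-xx^*)+\sin\alpha\cos\alpha\,(xy^*+yx^*).
\]

\begin{lemma}[Two ways down]\label{lem:down}
\textup{(i)} The largest eigenvalue of $-\frac12\Hess L(P)$ is at least $\langle y,My\rangle-\langle x,Mx\rangle$.

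\textup{(ii)} Suppose that $P$ preserves a reducible invariant subspace $U$, and is neither zero nor the identity on it. Then $x,y\in U$ can be chosen so that
\[
\max_\pm\|\Av(P_{\pm\alpha}-P)\|\ge\frac{\alpha^2}{8\sqrt N}\qquad\text{for }0\le\alpha\le1 .
\]
\end{lemma}
\begin{proof}
For (i), differentiate \eqref{eq:expand} twice along $P_\alpha$. The last term contributes a non-negative amount.

For (ii), let $E$ project onto a nonzero proper invariant subspace of $U$. Then
\[
\tr E(P_{\pm\alpha}-P)=a\sin^2\alpha\pm a'\sin2\alpha,\qquad
a=\langle y,Ey\rangle-\langle x,Ex\rangle,\quad a'=\operatorname{Re}\langle x,Ey\rangle .
\]
Suppose that $|a|,|a'|<1/4$ for all admissible $x,y\in U$. Then any two of the values $\langle x,Ex\rangle$ and $\langle y,Ey\rangle$ differ by less than $1/2$. Each unit vector $z\in U$ is a real combination of some $x$ and $y$, so $\langle z,Ez\rangle$ is less than $1/4$ away from a convex combination of these values. This is impossible, since $\langle z,Ez\rangle$ attains both $0$ and $1$.

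Hence $\max(|a|,|a'|)\ge1/4$ for some $x,y$. To conclude, use $\sin2\alpha\ge\sin^2\alpha\ge\alpha^2/2$ on $[0,1]$, and $|\tr(EY)|\le\sqrt N\|\Av Y\|$.
\end{proof}

We now describe the loss near a point with at most one partial level. Fix $p\in[1/N,1-1/N]$ and multiplicities $n_1+n_p+n_0=N$ with $n_1+pn_p=D$. If $n_p=0$, take $p=1/2$. Let $\Omega$ be the open set of $P$ for which $M$ has $n_1$, $n_p$ and $n_0$ eigenvalues at distance less than $1/(4N)$ from $1$, $p$ and $0$, respectively. On $\Omega$, the spectral projections $E_1,E_p,E_0\in\cA$ of these clusters are smooth functions of $P$. Define
\[
\ell_0=\tr(E_0P),\qquad \ell_1=\tr E_1(I-P),\qquad \ell=\ell_0+\ell_1,\qquad R=M-E_1-pE_p ,
\]
and $L_*=n_pp(1-p)$. We have $0\le\ell\le1/4$, and $\ell=0$ if and only if $E_1\le P\le E_1+E_p$.

\begin{lemma}[Local structure]\label{lem:local}
On $\Omega$ the following hold.
\begin{enumerate}
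\itemsep0em
\item[\textup{(i)}] $L-L_*=2(1-p)\ell_1+2p\ell_0-\|R\|^2$.
\item[\textup{(ii)}] If $\|\Av_\mu-\Av\|\le1/(16N^{3/2})$, then $\dot\ell\le-\ell/(2N)$ along $\dot P=X_\mu(P)$.
\item[\textup{(iii)}] $L-L_*\le32N^2\|X\|^2$.
\item[\textup{(iv)}] If the range of $E_p$ is zero or irreducible, then $\|R\|_{\mathrm{op}}\le\ell$ and $\|R\|^2\le2\ell^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Expand $\|M\|^2=\|(E_1+pE_p)+R\|^2$. Since $\tr R=0$, the cross term is
\[
2\tr\big(((1-p)E_1-pE_0)R\big)=-2(1-p)\ell_1-2p\ell_0 .
\]

(ii) We have $\ell_0=\tr(E_0M)$. The derivative $\dot E_0$ is off-diagonal with respect to $E_0$, so $\tr(\dot E_0M)=0$ and $\dot\ell_0=\tr(E_0\dot P)$. Work in an eigenbasis of $M$, and let $I_0$ index the cluster near $0$. Using $P_{ii}=\sum_j|P_{ij}|^2$,
\[
\tr(E_0X)=2\sum_{i\in I_0}\sum_{j}(m_i-m_j)|P_{ij}|^2\le-\frac1N\sum_{i\in I_0,\,j\notin I_0}|P_{ij}|^2 .
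\]
Here the terms with $j\in I_0$ cancel, and the remaining gaps are at least $1/(2N)$. The last sum equals $\tr(B-B^2)$ with $B=E_0PE_0\ge0$. It is therefore at least $\ell_0-\ell_0^2\ge\frac34\ell_0$.

Now put $\zeta=\|\Av_\mu-\Av\|$ and $\Delta=(\Av_\mu-\Av)P$. Since $E_0$ commutes with every $T_g$, we have $E_0\Delta=(\Av_\mu-\Av)(E_0P)$. Also $\|E_0P\|^2=\ell_0$. Hence
\[
|\tr E_0(X_\mu-X)|\le2|\tr(PE_0\,E_0\Delta)|+2|\tr(PE_0P\Delta)|\le2\zeta\ell_0+2\zeta\sqrt N\ell_0\le\frac{\ell_0}{4N}.
\]
Thus $\dot\ell_0\le-\ell_0/(2N)$. The same argument applied to $I-P$, which also solves \eqref{eq:flow}, treats $\ell_1$.

(iii) The formula for $\dot\ell_0$ gives $\nabla\ell_0=[P,[P,E_0]]$, whose norm is at most $\sqrt{2\ell_0}$. Likewise for $\ell_1$, so $\|\nabla\ell\|\le2\sqrt\ell$. By (ii), $\ell/(2N)\le2\sqrt\ell\,\|X\|$. Combine this with $L-L_*\le2\ell$, which follows from (i).

(iv) On the ranges of $E_0$ and $E_1$, the operator $R$ is semidefinite, with traces $\ell_0$ and $-\ell_1$. On the range of $E_p$ it is scalar, with trace $\ell_1-\ell_0$.
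\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
A local minimum $P$ is critical, so Lemma~\ref{lem:split} applies with $\eta=0$ and $P^\circ=P$. If there are two partial levels $q<p$, choose $x\in U_q$ and $y\in U_p$ in Lemma~\ref{lem:down}(i). This gives a negative eigenvalue of the Hessian. If a partial level has a reducible space $U_p$, apply Lemma~\ref{lem:down}(ii) to it. Since $M$ is scalar on $U_p$, the linear term of \eqref{eq:expand} vanishes, and $L$ takes smaller values arbitrarily near $P$. Hence a local minimum is saturated.

Conversely, let $V=U\oplus V'$ be saturated, with $V'$ inside the irreducible subspace $U'$. Then $M=\Pi_U+(\dim V'/\dim U')\Pi_{U'}$. So $P$ belongs to some $\Omega$, with $\ell=0$ and $L=L_*$. Near $P$, the range of $E_p$ remains zero or irreducible by Section~\ref{sec:avg}. Lemma~\ref{lem:local}(i) and (iv) then give $L-L_*\ge2\ell/N-2\ell^2\ge0$ near $P$.
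\end{proof}

\subsection{Almost Sure Convergence}

We use two classical results. A gradient trajectory of an analytic function on an analytic Riemannian manifold converges if it stays in a compact set \citep{loj}. A critical point with a negative Hessian eigenvalue has a neighbourhood in which the trajectories that never leave form a null set \citep[Theorem III.7, applied to the time-one map]{shub}. The following lemma, proved by the Lyapunov--Perron method, replaces the second result at flat saddles.

\begin{lemma}\label{lem:escape}
Let $f$ be smooth on a Riemannian manifold. Let $x_*$ be a critical point whose Hessian is positive semidefinite, with kernel of dimension $k$. Suppose that, near $x_*$,
\begin{enumerate}
\itemsep0em
\item[\textup{(a)}] $f-f(x_*)\le c\|\nabla f\|^2$ for some $c>0$, and
\item[\textup{(b)}] the critical points all have value $f(x_*)$ and form a set $Z$ of Hausdorff dimension less than $k$.
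\end{enumerate}
Then, for small $r$, the points whose forward trajectories stay within distance $r$ of $x_*$ form a null set.
\end{lemma}
\begin{proof}
Use normal coordinates at $x_*=0$. Constants $C$ do not depend on $r$. A trajectory that stays in the ball has a critical limit point, so $F=f-f(x_*)\ge0$ along it. While $F>0$, condition (a) gives $\dot F\le-F/c$ and $\|\nabla f\|\le-2\sqrt c\,\frac{d}{dt}\sqrt F$. Since $F\le Cr^2$ initially, the trajectory has the form $z+y(t)$ with
\[
z\in Z,\qquad |y(t)|\le Cre^{-t/(2c)} .
\]
Put $Y=-\nabla f$ and $A=DY(0)$. Let $\Pi_s$ and $\Pi_c$ project onto the range and kernel of $A$, and let $\Gamma(z,y)=Y(z+y)-Y(z)-Ay$. Since $y(t)\to0$, variation of constants gives
\[
y(t)=e^{tA}\Pi_sy(0)+\int_0^te^{(t-s)A}\Pi_s\Gamma(z,y(s))\,ds-\int_t^\infty\Pi_c\Gamma(z,y(s))\,ds .
\]
Fix $\omega>0$ smaller than $1/(2c)$ and than every nonzero eigenvalue of $-A$. Put $\|y\|_\omega=\sup_te^{\omega t}|y(t)|$. For two such trajectories,
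\[
|\Gamma(z,y)-\Gamma(z',y')|\le Cr|y-y'|+C|y'|\,|z-z'| .
\]
Subtracting the integral equations yields
\[
\|y-y'\|_\omega\le|\Pi_s(y(0)-y'(0))|+Cr\big(\|y-y'\|_\omega+|z-z'|\big).
\]
For $Cr<1/2$, the initial point $z+y(0)$ is therefore a Lipschitz function of $(z,\Pi_sy(0))\in Z\times\operatorname{range}A$. By (b), this product has smaller Hausdorff dimension than the manifold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $P_*$ be a critical point of $L$ that is not saturated and has a positive semidefinite Hessian. We check the hypotheses of Lemma~\ref{lem:escape} at $P_*$. By Lemmas~\ref{lem:split} and~\ref{lem:down}(i), there is exactly one partial level $p$, and $U_p$ is reducible. Condition (a) is Lemma~\ref{lem:local}(iii).

For (b), let $\mathcal O$ be the $K$-orbit of the triple $(E_1,E_p,E_0)$ at $P_*$. Let $\mathcal C$ be the bundle over $\mathcal O$ whose fibre over $(E'_1,E'_p,E'_0)$ is the Grassmannian of projections $Q\le E_p'$ of rank $pn_p$. Map it to $\Gr$ by $\iota=E'_1+Q$. Near the base point corresponding to $P_*$, the triple can be recovered smoothly as the spectral projections of $\Av(E_1'+Q)$. So $\iota$ is an immersion there.

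The tangent space of $\mathcal C$ is spanned by the directions of the $K$-action and those of the fibre. Along the former $L$ is constant. Along the latter $L\le L(P_*)$, by \eqref{eq:expand}. Since the Hessian is positive semidefinite, all these directions lie in its kernel. Hence $k\ge\dim\mathcal C$.

At any critical point, the eigenvalues of $M$ are fractions of denominator at most $N$. Critical points near $P_*$ therefore have the same spectrum, so they satisfy $R=0$, $\ell=0$ and $L=L_*$. They lie in the image under $\iota$ of the set $\{\Av Q=pE'_p\}\subset\mathcal C$. This set is $K$-invariant, and by Lemma~\ref{lem:down}(ii) it meets each fibre in a proper analytic subset of a connected manifold. Its dimension is thus less than $\dim\mathcal C$, which proves (b).

Now let $f(\theta)=L(P_\theta)+\EE\|u_\theta\|^2$, as in \eqref{eq:split}. At a regular critical point, $u_\theta=0$ and $P_\theta$ is critical for $L$. Near it there are coordinates $(P,u,v)$ in which $f$ does not depend on $v$. Condition (a) carries over, and both dimensions in (b) increase by $\dim v$. So every regular critical point that is not saturated is either a strict saddle or satisfies Lemma~\ref{lem:escape}.

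In both cases the point has a neighbourhood in which the trajectories that never leave form a null set. Countably many of these neighbourhoods cover all such points. A trajectory converging to one of the points lies, at some integer time, in one of the null sets. Flow maps are local diffeomorphisms, so the corresponding initial parameters form a null set. This proves part (b) of the theorem.

For part (a), take $\theta=P$ and $\mathcal R=\{0\}$. Every point is regular, and every trajectory converges because $L$ is analytic and $\Gr$ is compact.
\end{proof}

\subsection{Polynomial Time}

Write $\Lambda=\log(1/\sigma)$. The notation $\tO(a)$ denotes a quantity bounded by $C(N\Lambda)^Ca$, and $a'\gtrsim a$ means $a=\tO(a')$. The constants $C$ are absolute and do not depend on $C_0$. Hence, for large $C_0$, any term $\tO(\sigma^{j+1})$ is negligible against any quantity $\gtrsim\sigma^j$.

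We work in the normal coordinates given by $\exp_P$. The maps below are built from matrix products, the exponential series, the contraction $\Av$, and the inverse of the differential of $\exp_P$, which is close to the identity. On a ball of radius $1/\mathrm{poly}(N)$, their derivatives up to order three are therefore bounded by $\mathrm{poly}(N)$. In particular, Taylor's formula and $\|\hat X-X\|\le\delta$ show that one step changes $L$ by at most
\begin{equation}\label{eq:step}
-2\delta\langle X,\hat X\rangle+\tO(\delta^2)\|\hat X\|^2\le-\delta\|\hat X\|^2+2\delta^3 .
\end{equation}

\begin{lemma}\label{lem:kick}
Let $P$ be a checkpoint, and let $P^\circ$ be given by Lemma~\ref{lem:split}. If $P^\circ$ is not saturated, then each trial is accepted with probability at least $1/200$, whatever the errors of the estimates.
\end{lemma}
\begin{proof}
We have $\|X(P)\|\le\sigma^{12}$, so both errors in Lemma~\ref{lem:split} are $\tO(\sigma^6)$. In normal coordinates at $P$, let $J=DX(0)=-\frac12\Hess L(P)$, and let $\lambda$ be its largest eigenvalue. Put
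\[
t_0=12N\Lambda,\qquad\lambda_0=\frac1{Nt_0},\qquad B^2=\frac{1+\|J\|_{\mathrm{op}}N^2\Lambda}{\lambda_0},\qquad
t_*=\begin{cases}\lambda^{-1}\log B&\text{if }\lambda>\lambda_0,\\ t_0&\text{otherwise.}\end{cases}
\]
In both cases $t_*=\tO(1)$ and $\|e^{tJ}\|_{\mathrm{op}}=\tO(1)$ for $0\le t\le t_*$. Since $\dim\Gr\le N^2$, Markov's inequality gives $|\xi|^2\le N^2\Lambda$ with probability at least $1-1/\Lambda$. We restrict attention to such $\xi$.

\emph{The exact flow.} Let $x(t)$ solve $\dot x=X(x)$ with $x(0)=\sigma\xi$, and let $X_2$ be the quadratic Taylor term of $X$. Variation of constants gives, for $t\le t_*$,
\[
|x(t)|\le\tO(\sigma)+\tO\Big(\sup_{s\le t}|x(s)|^2\Big).
\]
By continuity, $|x(t)|=\tO(\sigma)$ throughout. Substituting back into the same formula twice gives
\begin{equation}\label{eq:taylor}
x(t_*)=\sigma e^{t_*J}\xi+\sigma^2\int_0^{t_*}e^{(t_*-s)J}X_2(e^{sJ}\xi)\,ds+\tO(\sigma^3).
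\end{equation}
We claim that $L(P)-L(x(t_*))\gtrsim\sigma^4$ with probability at least $1/200$.

\emph{Case 1: $\lambda>\lambda_0$.} Let $\xi_1$ be the component of $\xi$ along a top eigenvector of $J$. By \eqref{eq:taylor},
\[
L(P)-L(x(t_*))=\sigma^2\langle\xi,Je^{2t_*J}\xi\rangle+\tO(\sigma^3)\ge\sigma^2\big(\lambda_0B^2\xi_1^2-\|J\|_{\mathrm{op}}|\xi|^2\big)-\tO(\sigma^3).
\]
This is at least $\sigma^2/2$ when $|\xi_1|\ge1$, an event of probability greater than $0.3$.

\emph{Case 2: $\lambda\le\lambda_0$.} Distinct levels differ by at least $N^{-2}$. If two were partial, Lemma~\ref{lem:down}(i) at $P^\circ$ would give $\lambda\ge N^{-2}-\tO(\sigma^6)>\lambda_0$. So there is exactly one partial level $p$, and $U_p$ is reducible.

Up to time $t_*$, the trajectories stay within $\tO(\sigma)$ of $P$, and hence in the corresponding set $\Omega$. We have $L(P)=L_*+\tO(\sigma^6)$. Lemma~\ref{lem:local}(ii) gives $\ell(x(t_*))\le e^{-t_0/(2N)}=\sigma^6$. By Lemma~\ref{lem:local}(i),
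\begin{equation}\label{eq:gain}
L(P)-L(x(t_*))\ge\|R(x(t_*))\|^2-\tO(\sigma^6).
\end{equation}
To bound $R$ from below, consider $\Psi=M(M-pI)(M-I)$, which is a polynomial in the projection. Comparing eigenvalues shows that $\|R\|/(4N^2)\le\|\Psi\|\le\|R\|$ on $\Omega$. By \eqref{eq:taylor},
\[
\Psi(x(t_*))=q(\xi)+\tO(\sigma^3)
\]
for a matrix-valued polynomial $q$ of degree at most two.

We next exhibit one point at which $q$ is large. Apply Lemma~\ref{lem:down}(ii) to $P^\circ$ and $U_p$, with $\alpha=\sigma$. One of the two rotated projections has $\ell=0$ and $\|R\|\ge\sigma^2/(8\sqrt N)-\tO(\sigma^6)$. Its coordinate is $\sigma\xi_0$, with $|\xi_0|\le2$. Along the flow from this point, $\ell$ remains zero and $L$ does not increase. By Lemma~\ref{lem:local}(i), $\|R\|$ does not decrease. Therefore $\|q(\xi_0)\|\gtrsim\sigma^2$.

Compose $q$ with a real linear functional of norm one to obtain a scalar polynomial $q_1$ with $|q_1(\xi_0)|\gtrsim\sigma^2$. There are $O(N^4)$ normalized Hermite polynomials of degree at most two, and each is $O(1)$ at $\xi_0$. Cauchy--Schwarz then gives $\EE q_1(\xi)^2\gtrsim\sigma^4$. Gaussian polynomials of degree at most two satisfy $\EE q_1^4\le81(\EE q_1^2)^2$ \citep[Chapter 5]{janson}. By the Paley--Zygmund inequality, $q_1^2\ge\frac14\EE q_1^2$ with probability at least $1/144$.

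Hence $\|R(x(t_*))\|\gtrsim\sigma^2$ with probability at least $1/144-1/\Lambda\ge1/200$. Together with \eqref{eq:gain}, this proves the claim.

\emph{The inexact iteration.} One step differs from the exact flow over time $\delta$ by $\tO(\delta^2)$. On a ball of radius $\tO(\sigma)$, the symmetric part of $DX$ is at most $\lambda+\tO(\sigma)$. So the distance $\epsilon_j$ between the $j$-th iterate and $x(j\delta)$ obeys
\[
\epsilon_{j+1}\le e^{(\lambda+\tO(\sigma))\delta}\epsilon_j+\tO(\delta^2).
\]
By induction, the iterates stay in such a ball and $\epsilon_j=\tO(\delta)$ for $j\delta\le t_*$. Since $t_*\le1/\sigma$, the trial lasts at least this long. By \eqref{eq:step}, its remaining steps raise $L$ by at most $4\delta^2/\sigma$. On the event of the claim, the trial therefore ends with $L\le L(P)-2\sigma^5$, and it is accepted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
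By \eqref{eq:step}, each step of stage 1 lowers $L$ by at least $\delta\eta^2/8$. Each accepted trial lowers it by at least $\sigma^5/2$, and rejected trials are discarded. Since $0\le L\le N$, there are at most $8N\sigma^{-37}$ steps of stage 1 and at most $\sigma^{-6}$ checkpoints. Each checkpoint costs at most $m\lceil\sigma^{-14}\rceil$ further steps. This gives the bound on the running time.

By Lemma~\ref{lem:kick}, the probability of stopping at a checkpoint whose $P^\circ$ is not saturated is at most $\sigma^{-6}(1-1/200)^m\le\beta$. Otherwise the output is within $2\sigma^6\le\sigma$ of the saturated projection $P^\circ$.
\end{proof}

\subsection{Exploration and Injectivity}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Suppose that $\|\Phi Y\|=\|Y\|$. By strict convexity of the norm, $T_gYT_g^*$ is constant on the support of $\mu$. The support contains the identity and generates a dense subgroup, so $Y\in\cA$. As the dimension is finite, $\gamma>0$. Since $\Phi\Av=\Av\Phi=\Av$, we have $\|\Phi^k-\Av\|\le(1-\gamma)^k$. Symmetrization preserves this bound, so it also holds for $\Av_{\mu^{*k}}-\Av$.

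(a) Put $\hat\Phi Y=\frac1n\sum_i\hat T_iY\hat T_i^*$. We have $\EE\|\hat T_i-T_{g_i}\|^2\le\kappa^2/n$, and the map $Y\mapsto T_gYT_g^*$ has Hilbert--Schmidt norm $N\le\kappa$. Therefore
\[
\EE\|\hat\Phi-\Phi^k\|\le\frac{2\kappa}{\sqrt n}+\frac{\kappa^2}{n}+\frac N{\sqrt n}\le\frac{4\kappa}{\sqrt n}\le\frac{\beta\delta}{2N}.
\]
By Markov's inequality and the choice of $k$, $\|\hat\Phi-\Av\|\le\delta/N$ with probability at least $1-\beta$. On this event, $\hat L$ and $\hat X$ have error at most $\delta$ at every $P$, and Theorem~\ref{thm:poly} applies.

(b) Let $\Omega'$ be the union, over all sets $\Omega$, of the points at which $\ell<1/(4N)$ and the range of $E_p$ is zero or irreducible. This set is open and contains all saturated points.

For large $k$, Lemma~\ref{lem:local}(ii) applies. Along a trajectory starting in $\Omega'$, the isomorphism type of the range of $E_p$ is constant and $\ell$ decreases. By Lemma~\ref{lem:local}(iv), the trajectory stays in a compact subset of $\Omega$. It converges because the loss is analytic. Its limit has $\ell=0$ and is therefore saturated.

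By Theorem~\ref{thm:flow}, almost every trajectory for uniform actions enters $\Omega'$ in finite time. By continuous dependence on the vector field, so does the trajectory for $\mu^{*k}$ from the same point, once $k$ is large. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
First restrict to the Grassmannian of $U$. Let $\tau$ be the eigenvalue belonging to $V_0$. For the single action $g_0$, the loss at the graph of a map $Z:V_0\to U\ominus V_0$ is $\|(T_{g_0}-\tau)Z\|^2+O(\|Z\|^3)$. So $V_0$ is a nondegenerate minimum of this loss. By the implicit function theorem, $L_{\mu_0}$ has a unique critical point $P$ in a small ball around $V_0$, and $P$ is a nondegenerate minimum.

The group $K$ preserves $U$, $V_0$, the ball and the loss, so it fixes $P$. Since $I-2E\in K$ for every projection $E\in\cA$, it follows that $P$ commutes with every self-adjoint element of $\cA$. Also $\Av P$ commutes with $K$, which permutes the irreducible subspaces of $U$ transitively. Hence $\Av P=p\Pi_U$, with $p=D/\dim U<1$. A nonzero invariant subspace in the range of $P$ would give $\Av P$ the eigenvalue $1$, so there is none.

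Now return to the Grassmannian of $\cH$. The point $P$ is still critical for $L_{\mu_0}$, because $\Av_{\mu_0}P$ is supported on $U$. Every tangent vector $Y$ at $P$ is off-diagonal with respect to $P$. It is thus orthogonal to all self-adjoint elements of $\cA$, which means $\Av Y=0$. By \eqref{eq:expand},
\[
L(P')-L(P)=2p\,\|\Pi_{U^\perp}P'\|^2+O(\|P'-P\|^4).
\]
So $P$ is critical for $L$, with a positive semidefinite Hessian whose kernel is the tangent space to the Grassmannian of $U$. On that kernel, $\Hess L_{\mu_0}$ is positive definite. Therefore $(1-\varepsilon)\Hess L+\varepsilon\Hess L_{\mu_0}$ is positive definite for small $\varepsilon>0$, and for all $\varepsilon\in(0,1]$ if $\cH=U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
By Theorem~\ref{thm:flow}, the limit is almost surely saturated. Let its invariant part $U$ be a sum of $s$ irreducible subspaces. Then $D<(s+1)\dm$, so $s>\dim G$. Each summand is nontrivial, and is therefore faithful because $G$ is simple. Hence $\rho'$ is faithful, and for $g\neq1$ the fixed space of $\rho'(g)$ has codimension at least $s$.

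The compact linear group $\rho'(G)$ is real algebraic. The vectors $v$ fixed by some $\rho'(g)$ with $g\neq1$ thus form a semialgebraic set of codimension at least $s-\dim G>0$. For every other $v$, the orbit map $g\mapsto\rho'(g)v$ is injective, and hence an embedding.

It remains to show that training avoids this exceptional set. The initial law and the flow are both invariant under $K$, so the law of $U$ is as well. It therefore suffices to show that almost every subspace in the $K$-orbit of a given $U$ separates points.

Let $A$ be a standard Gaussian element of $\cA$. It is almost surely invertible, so $AU$ lies in the $K$-orbit of $U$. The law of $AU$ is $K$-invariant, so it is uniform on that orbit. The coordinates of $Ah'$ span $AU$, and $(Ah')(g)=\rho'(g)v$ with $v=(Ah')(1)$.

The linear map $A\mapsto v$ is onto. Indeed, for any $v$, sending $h'_i$ to the function $g\mapsto(\rho'(g)v)_i$ defines an intertwiner from $U$ to $L^2(G)$. Its image lies in $\cH$, because $\cH$ consists of whole isotypic components, and it extends by zero to an element of $\cA$. Thus $v$ is a nondegenerate Gaussian vector, and it almost surely avoids the exceptional set.
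\end{proof}

\end{document}
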